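\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\title{Tight Size Bounds for Powerful GNNs on Directed Labeled Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On any given directed labeled graph, some graph neural network (GNN) with ReLU activations matches the Weisfeiler--Lehman algorithm round by round. We determine how large such a network must be if its weights are chosen before the graph is known. For $n$ vertices, fixed label sets and failure probability $\delta\in[0,1)$, the answer is $\Theta(\min\{\log(n/\delta),n^2\})$ ReLU units per layer. We also find the dependence on the numbers of edges and labels. For randomized networks, this lowers the known polylogarithmic size to the optimal $\Theta(\log n)$. For networks that never fail, it raises the known logarithmic lower bound to the optimal $\Theta(n^2)$. The upper bound uses one integer feature per vertex, while the lower bound allows real weights and features of any dimension and precision.
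\end{abstract}

\section{Introduction}

A message-passing neural network \citep{Gilmer2017} repeatedly replaces the feature vector of each vertex by a function of that vector and of the vectors of its neighbors. \citet{Xu2019} and \citet{Morris2019} showed that the Weisfeiler--Lehman (WL) algorithm \citep{WL1968} is the limit of what such networks can distinguish, and that the limit is attained. \citet{Jaume2019} carried this over to directed graphs with node and edge labels. Their main theorem gives, for each such graph, weights with which their model edGNN reproduces the WL coloring in every round. Versions for relational and directed architectures were later proved by \citet{Barcelo2022} and \citet{Rossi2023}.

The weights in that theorem depend on the graph, whereas a trained network has to handle graphs it has not seen. With an analytic non-polynomial activation and exact real arithmetic, one-dimensional features suffice for all graphs at once \citep{Amir2023,Bravo2024}. For activations such as the sigmoid, integer weights suffice under Schanuel's conjecture \citep{Kojelis2026}. With ReLU, the network has to grow with the number $n$ of vertices \citep{Aamand2022,Khalife2023}, unless it may spend many iterations on each WL round \citep{Rosenbluth2025}. The closest work on the rate of growth is that of \citet{Aamand2022}. They give random ReLU networks of size $\mathrm{polylog}(n)$ that fail with probability $1/\mathrm{poly}(n)$, and they prove a logarithmic lower bound. To our knowledge, no larger lower bound on the number of units is known for real weights, even if no failure is allowed. \citet{Cui2026} prove strong lower bounds on the number of bits that a deterministic simulation communicates, but these do not constrain networks with real-valued features.

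Here we determine the optimal size up to an absolute constant factor, for every failure probability and for all numbers of node and edge labels (Theorem~\ref{thm:main}). In particular, for fixed label sets, $\Theta(\log n)$ units per layer are necessary and sufficient to succeed with high probability, and $\Theta(n^2)$ to succeed always. We also show that the unmodified edGNN architecture handles all graphs on $n$ vertices with one sequence of weights and polynomial width (Theorem~\ref{thm:shallow}). Finally, the quadratic lower bound holds for graph classification too, even if the network has a constant number of extra layers (Theorem~\ref{thm:graph}).

\section{Theoretical framework}
\subsection{Notation and setup}

We follow the notation of \citet{Jaume2019}. A \emph{labeled graph} $G$ has vertices $V_G$, directed edges $E_G\subseteq V_G\times V_G$, and labelings $l_V:V_G\to\mathcal X$ and $l_E:E_G\to\mathcal Z$. The label sets are finite, with $q=|\mathcal X|\ge1$ and $k=|\mathcal Z|\ge1$. An \emph{undirected} edge is a pair of opposite edges with the same label. We write $\cN^I_e(v)$ and $\cN^O_e(v)$ for the incoming and outgoing neighbors of $v$ along edges with label $e$, and $\cN(v)$ for the union of all these sets. The vector $\mathbf n_v$ lists the $2k$ numbers $|\cN^I_e(v)|$ and $|\cN^O_e(v)|$.

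For $n\le m\le n^2$, let $\cG$ be the set of labeled graphs that have vertex set $\{1,\dots,n'\}$ for some $1\le n'\le n$ and at most $m$ edges. For $0\le\delta<1$, put
\begin{equation}\label{eq:B}
\Lambda:=n\log q+m\log\frac{2kn^2}{m},\qquad B:=\min\Big\{\log\frac n\delta,\ \Lambda\Big\}.
\end{equation}
Logarithms are binary, and $B=\Lambda$ when $\delta=0$. We have $\Lambda\ge m\ge n$ and
\begin{equation}\label{eq:count}
|\cG|\le nq^n\sum_{i\le m}\binom{kn^2}{i}\le nq^n\Big(\frac{\mathrm e\,kn^2}{m}\Big)^m\le 2^{3\Lambda}.
\end{equation}
For fixed label sets, $\Lambda=\Theta(n^2)$ if $m=n^2$, and $\Lambda=\Theta(n\log n)$ if $m=O(n)$.

\subsubsection{The Weisfeiler--Lehman algorithm}

Given a family of neighborhoods $(\cN_j)_{j\in J}$, the WL colors are $c^{(0)}(v)=l_V(v)$ and
\begin{equation}\label{eq:wl}
c^{(t)}(v)=\Big(c^{(t-1)}(v),\ \big(\ms{c^{(t-1)}(u):u\in\cN_j(v)}\big)_{j\in J},\ \mathbf n_v\Big),
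\end{equation}
where $\ms{\cdot}$ denotes a multiset. We keep colors as nested tuples, so that they can be compared across graphs. We treat two variants.
\begin{itemize}
\item In the \emph{plain} variant, the only neighborhood is $\cN(v)$. This is the algorithm used by \citet{Jaume2019}.
\item In the \emph{relational} variant, the neighborhoods are the $2k$ sets $\cN^I_e(v)$ and $\cN^O_e(v)$.
\end{itemize}
The relational variant records which neighbor lies across which edge. For example, it distinguishes the two orientations of a directed triangle with three different node labels, and the plain variant does not.

In both variants, the partition of an $N$-vertex graph into color classes does not change after round $N$. We say that WL \emph{distinguishes $G$ and $H$ within $T$ rounds} if their multisets of colors $c^{(T)}$ differ.

\subsection{Graph neural networks}

Let $\sigma(y)=\max\{y,0\}$. A \emph{ReLU network of size $s$} is a sequence of $s$ units, each of which applies $\sigma$ to an affine function of the inputs and of earlier units. Its outputs are affine functions of the inputs and the units.

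A \emph{GNN} consists of an embedding of the node labels, which gives $f^{(0)}(v)$, and of ReLU networks $\varphi^{(1)},\varphi^{(2)},\dots$, called its \emph{layers}. It computes
\begin{equation}\label{eq:gnn}
x^{(t)}(v)=\Big(f^{(t-1)}(v),\ \Big(\sum_{u\in\cN_j(v)}f^{(t-1)}(u)\Big)_{j\in J},\ \mathbf n_v\Big),
\qquad f^{(t)}(v)=\varphi^{(t)}\big(x^{(t)}(v)\big).
\end{equation}
The weights are arbitrary reals, and the feature dimensions are unrestricted. A special case is
\begin{equation}\label{eq:shallow}
f^{(t)}(v)=\sigma\big(x^{(t)}(v)W^{(t)}\big),
\end{equation}
where the size of a layer is its width. In the plain variant, Eq.~(\ref{eq:shallow}) is exactly edGNN with ReLU and one-hot edge embeddings. In the relational variant, it contains R-GCN \citep{Schlichtkrull2018} without normalization.

\subsubsection{Optimal size for directed labeled graphs}

One direction of the comparison with WL is well known. It follows by induction on $t$, since $c^{(t)}(v)$ determines $x^{(t)}(v)$.

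\begin{theorem}[\citealp{Morris2019,Xu2019,Jaume2019}]\label{thm:atmost}
For every GNN, every $t\ge0$ and all vertices $u,v$, possibly of different graphs, $c^{(t)}(u)=c^{(t)}(v)$ implies $f^{(t)}(u)=f^{(t)}(v)$.
\end{theorem}

\begin{definition}
A GNN \emph{simulates WL on $G$} if
\begin{equation}\label{eq:equiv}
c^{(t)}(u)=c^{(t)}(v)\iff f^{(t)}(u)=f^{(t)}(v)\qquad\text{for all }t\ge0\text{ and }u,v\in V_G.
\end{equation}
A \emph{$\delta$-simulator} is a random GNN that, for each $G\in\cG$, simulates WL on $G$ with probability at least $1-\delta$. Its distribution does not depend on $G$. A random GNN has \emph{size} at most $s$ if all its layers always have size at most $s$.
\end{definition}

Eq.~(\ref{eq:equiv}) is the conclusion of Theorem~2.2 of \citet{Jaume2019}. As $\cG$ is finite, a $0$-simulator amounts to a single GNN that satisfies it on all of $\cG$.

\begin{theorem}\label{thm:main}
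There are absolute constants $c,C,n_0>0$ such that the following holds for all $n\ge n_0$, $n\le m\le n^2$, $q,k\ge1$ and $0\le\delta<1$.
\begin{enumerate}
\item[(a)] In both variants there is a $\delta$-simulator of size at most $CB$. Each feature $f^{(t)}(v)$ is a single integer of $O(B)$ bits. Each layer has $O(B+k)$ nonzero weights, which lie in $\frac12\mathbb Z$ and have $O(B)$ bits.
\item[(b)] In the relational variant, every $\delta$-simulator has size at least $cB$. In the plain variant, the same holds with $k$ replaced by $1$ in Eq.~(\ref{eq:B}).
\end{enumerate}
\end{theorem}

The optimal size is therefore $\Theta(B)$. The constants are absolute in the relational variant and depend only on $k$ in the plain one. The proof, given in the Appendix, shows somewhat more. The lower bound uses only undirected graphs, so for $q=k=1$ it applies to ordinary color refinement, and it holds already for one of the first six layers. The number of bits per feature in (a) is also optimal. For $\delta=0$, the least \emph{total} number of units over all layers is $\Theta(n\Lambda)$, which is $\Theta(n^3)$ for $m=n^2$ and fixed label sets.

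For the upper bound, each vertex sends the inverse, modulo a prime $p$, of a random affine function of $x^{(t)}(v)$. Sums of such inverses identify multisets, and one inverse costs only $O(\log p)$ units. For the lower bound, we make a vertex receive two messages, each ranging over $2^{\Omega(\Lambda)}$ possibilities. A small network is affine on some $2\times2$ rectangle of message pairs. The next sum then confuses the two diagonals of the rectangle.

Part (b) covers edGNN, but the layers in part (a) are deep networks. Polynomial size is still possible without changing the architecture.

\begin{theorem}\label{thm:shallow}
For the parameters of Theorem~\ref{thm:main} and in both variants, there is a $\delta$-simulator of the form~(\ref{eq:shallow}) of width $O(Bn^2\log n)$. In particular, for fixed label sets, one edGNN of width $O(n^4\log n)$ simulates WL on all labeled graphs with at most $n$ vertices.
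\end{theorem}

\subsubsection{Graph classification}

Like \citet{Xu2019} and \citet{Jaume2019}, we represent a graph after $T$ layers by
\[
f_G^{(T)}=\mathrm{Concat}\Big(\sum_{v\in V_G}f^{(t)}(v)\ \Big|\ t=0,\dots,T\Big).
\]
The lower bound below makes no assumption on the intermediate features, and it lets the network use $D$ more rounds than WL.

\begin{theorem}\label{thm:graph}
Let the parameters be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The simulators of Theorems~\ref{thm:main}(a) and~\ref{thm:shallow} can be chosen so that, for each pair $G,H\in\cG$, the following holds with probability at least $1-\delta$: for all $T$, we have $f_G^{(T)}\ne f_H^{(T)}$ if and only if WL distinguishes $G$ and $H$ within $T$ rounds.
\item[(b)] Let $9\le R\le n/100$ and $0\le D\le R-9$ be integers. Suppose that a random GNN of size at most $s$ satisfies $f_G^{(R+D)}\ne f_H^{(R+D)}$ with probability at least $1-\delta$, for each pair $G,H\in\cG$ that WL distinguishes within $R$ rounds. Then
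\[
(D+5)^2\,s\ \ge\ c\min\{\log(1/\delta),\Lambda\}-1,
\]
where $k$ is replaced by $1$ in the plain variant.
\end{enumerate}
\end{theorem}

\section{Results and discussion}

Table~\ref{tab} compares our bounds with earlier ones. Allowing a small probability of failure reduces the necessary size exponentially. Unlimited precision and feature dimension, on the other hand, save at most a constant factor in the number of ReLU units. Fixing one successful outcome of the random weights also shows that any given graph needs only $O(\log n)$ units per layer.

\begin{table}[h]
\caption{ReLU units per layer for simulating WL on graphs with $n$ vertices and fixed label sets. Earlier entries are from \citet{Aamand2022}. The starred entry is not their stated bound; it is what a union bound over all graphs makes of their construction.}
\label{tab}
\centering
\medskip
\begin{tabular}{lccc}
\toprule
Failure probability & Earlier lower bound & Earlier upper bound & Theorem~\ref{thm:main}\\
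\midrule
$1/\mathrm{poly}(n)$ & $\Omega(\log n)$ & $\mathrm{polylog}(n)$ & $\Theta(\log n)$\\
$0$, with $O(n)$ edges & $\Omega(\log n)$ & $\mathrm{poly}(n)^*$ & $\Theta(n\log n)$\\
$0$, with any number of edges & $\Omega(\log n)$ & $\mathrm{poly}(n)^*$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{table}

These results concern the existence of weights, not their training, and we have not optimized the constants. For $\delta=0$, the weights come from a probabilistic argument, and an explicit choice would be of interest. For the one-step update~(\ref{eq:shallow}), our bounds leave the optimal width between $\Omega(n^2)$ and $O(n^4\log n)$.

\section{Appendix}

\subsection{Proof of Theorems~\ref{thm:main}(a), \ref{thm:shallow} and~\ref{thm:graph}(a)}

\subsubsection{A common reduction}

Put $N=2n$. Given $G,H\in\cG$, consider their disjoint union, which has at most $N$ vertices. Let $\cS$ be the family consisting of all singletons, all sets $\cN_j(v)$, and the sets $V_G$ and $V_H$. For each $v$, both $\sum_j|\cN_j(v)|$ and the sum of the entries of $\mathbf n_v$ are at most $N$. Hence $|\cS|\le N^2+N+3\le2N^2$, and $\cS$ has at most $2N^4$ unordered pairs. Call $S,S'\in\cS$ \emph{$t$-distinct} if their multisets of colors $c^{(t)}$ differ.

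For $0<\varepsilon<1$, we will construct a random embedding and $N$ random layers, without reference to $G$ and $H$, such that with probability at least $1-\varepsilon$
\begin{equation}\label{eq:sep}
\sum_{v\in S}f^{(t)}(v)\ne\sum_{v\in S'}f^{(t)}(v)\qquad\text{for all }0\le t\le N\text{ and all $t$-distinct }S,S'\in\cS.
\end{equation}
All later layers copy the features.

This suffices for the three statements. Applied to singletons, Eq.~(\ref{eq:sep}) and Theorem~\ref{thm:atmost} give Eq.~(\ref{eq:equiv}) for $t\le N$. Applied to $V_G$ and $V_H$, they give the equivalence in Theorem~\ref{thm:graph}(a) for $T\le N$. Both conclusions extend to later rounds, because the color partition of the union no longer changes.

If $\log(n/\delta)\le\Lambda$, we take $\varepsilon=\delta$. Otherwise we take $\varepsilon=\frac12|\cG|^{-2}$. By a union bound, some outcome then satisfies Eq.~(\ref{eq:sep}) for all pairs $G,H$ at once, and we fix that outcome. In both cases $\log(n/\varepsilon)=O(B)$, by Eq.~(\ref{eq:count}).

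\subsubsection{Modular inversion with few units}

\begin{lemma}\label{lem:inv}
For every prime $p$ there is a ReLU network $\psi$ with $O(\log p)$ units and nonzero weights such that, for each integer $z\in[0,p^3]$, the output $\psi(z)$ is an integer in $[0,2p]$, and $z\psi(z)\equiv1\pmod p$ unless $p$ divides $z$. The weights lie in $\frac12\mathbb Z$ and have $O(\log p)$ bits.
\end{lemma}

\begin{proof}
We run the extended Euclidean algorithm with binary long division. The state consists of five integers $(u,\alpha,v,\beta,j)$, initially $(z,1,p,0,0)$. Each step applies the first rule whose condition holds.
\begin{enumerate}
\item If $v\le0$, do nothing.
\item If $2v\le u$, replace $(v,\beta,j)$ by $(2v,2\beta,j+1)$.
\item If $v\le u$, replace $(u,\alpha)$ by $(u-v,\alpha-\beta)$.
\item If $j\ge1$, replace $(v,\beta,j)$ by $(v/2,\beta/2,j-1)$.
\item Otherwise, exchange $(u,\alpha)$ and $(v,\beta)$.
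\end{enumerate}
Consider a phase that starts at $(u_0,\alpha_0,v_0,\beta_0,0)$, with $u_0\ge0$ and $v_0>0$, and ends with the next exchange. Let $Q=\lfloor u_0/v_0\rfloor$. If $Q=0$, the phase is a single step. Otherwise rule~2 is applied $L=\lfloor\log Q\rfloor$ times, after which $u<2v$. This inequality persists until the exchange, because rule~3 then leaves $u<v$, and rule~4 is applied only when $u<v$. So rule~2 is not used again, rule~4 is used $L$ times, and rule~3 is used at most $L+1$ times. The phase has at most $3L+2$ steps.

Until the exchange, $(v,\beta)=2^j(v_0,\beta_0)$ with $j\ge0$, and $(u,\alpha)=(u_0,\alpha_0)-i(v_0,\beta_0)$ for an integer $i$, with $u\ge0$. When rule~5 is reached, $j=0$ and $u<v_0$, so $i=Q$. A phase is thus one division of the extended Euclidean algorithm on $(z,p)$.

There are $O(\log p)$ divisions. The first quotient is at most $p^2$, and the product of the others is at most $p$. Hence, after a fixed number $I=O(\log p)$ of steps, we have $v=0$, and $\alpha$ is the usual B\'ezout coefficient: $\alpha z\equiv\gcd(z,p)\pmod p$ and $|\alpha|\le p$. We output $\psi(z)=\alpha+p$.

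It remains to implement a step with $O(1)$ units. After $i$ steps, all registers are at most $2^ip^3$ in absolute value. So $K=2^{I+1}p^3$ bounds every value that any rule proposes for any register. The condition of rule $i$ has the form $y\ge0$ for an integer-valued affine function $y$ of the state, and its truth value is $b_i=\sigma(y+1)-\sigma(y)$. The indicator that rule $i$ is applied is $e_i=\sigma(b_i-\sum_{i'<i}b_{i'})$. The new value of a register is $\sum_{i=1}^5e_iy_i$, where $y_i$ is the affine function of the state proposed by rule $i$. Finally,
\[
e\,y=\sigma\big(y+K(2e-1)\big)-Ke\qquad\text{for }e\in\{0,1\}\text{ and }|y|\le K.
\]
Each register is therefore a linear combination of ten units of the preceding step, with coefficients $1$ and $-K$. A step uses $O(1)$ units and $O(1)$ weights, all in $\frac12\mathbb Z$ and of absolute value $O(K)=p^{O(1)}$.
\end{proof}

\subsubsection{The construction of optimal size}

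Like \citet{Aamand2022}, we first hash the aggregated vector by a random linear form modulo a prime. We then use the logarithmic derivative of the polynomial fingerprint of a multiset \citep{Lipton1989,Habock2022}, which has the advantage of being a sum.

Choose a prime $p\ge8N^6/\varepsilon$ with $p=O(N^6/\varepsilon)$. Embed each node label as a number in $\{0,\dots,p-1\}$, and for $1\le t\le N$ put
\[
f^{(t)}(v)=\psi\big(a_t+\langle w_t,x^{(t)}(v)\rangle\big).
\]
The label embeddings, the numbers $a_t$ and the entries of the vectors $w_t$ are independent and uniform in $\{0,\dots,p-1\}$. By induction, all features are integers in $[0,2p]$, because the argument of $\psi$ is a nonnegative integer that is at most $p+p(2p(N+1)+N)\le p^3$. This argument is computed by one unit with $O(k)$ weights. As $\log p=O(B)$, Lemma~\ref{lem:inv} gives all the resource bounds in Theorem~\ref{thm:main}(a).

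Let $A_t$ be the event that, for all $t$-distinct $S,S'$, the two sums in Eq.~(\ref{eq:sep}) differ modulo $p$. For such a pair and a color $\gamma$ of round $t$, let $\kappa_\gamma$ be the multiplicity of $\gamma$ in $S$ minus its multiplicity in $S'$. As $|\kappa_\gamma|\le N<p$, some $\kappa_\gamma$ is nonzero modulo $p$. For $t=0$, the difference of the sums is therefore uniform modulo $p$, and $A_0$ fails with probability at most $2N^4/p$.

Now fix the random choices up to round $t-1$, and suppose that $A_{t-1}$ holds. If $c^{(t)}(u)\ne c^{(t)}(v)$, then $\{u\}$ and $\{v\}$ are $(t-1)$-distinct, or $\cN_j(u)$ and $\cN_j(v)$ are $(t-1)$-distinct for some $j$, or $\mathbf n_u\ne\mathbf n_v$. In each case $x^{(t)}(u)\not\equiv x^{(t)}(v)\pmod p$. For each of the at most $N$ colors $\gamma$ present in round $t$, let $\xi_\gamma\in\mathbb F_p$ be the common value of $\langle w_t,x^{(t)}(v)\rangle$ on its class. These values are pairwise distinct, except with probability at most $N^2/p$.

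Fix a $w_t$ for which they are distinct. Except with probability at most $N/p$, no $a_t+\xi_\gamma$ vanishes. In that case, the difference of the sums over $S$ and $S'$, taken in $\mathbb F_p$, is
\[
\sum_\gamma\frac{\kappa_\gamma}{a_t+\xi_\gamma}=\frac{g(a_t)}{\prod_\gamma(a_t+\xi_\gamma)},
\qquad\text{where}\quad g(a)=\sum_\gamma\kappa_\gamma\prod_{\gamma'\ne\gamma}(a+\xi_{\gamma'}).
\]
The polynomial $g$ does not depend on $a_t$ and has degree less than $N$. It is nonzero, because $g(-\xi_\gamma)\ne0$ whenever $\kappa_\gamma\ne0$. So $g(a_t)=0$ has probability at most $N/p$.

Given $A_{t-1}$, the event $A_t$ thus fails with probability at most $(N^2+N+2N^5)/p\le4N^5/p$. Summing over $t=0,\dots,N$, we find that Eq.~(\ref{eq:sep}) fails with probability at most $8N^6/p\le\varepsilon$. \qed

\subsubsection{The construction for the one-step update}

Here we encode colors by random bit strings, again following \citet{Aamand2022}. Let $d=\lceil32\ln(4N^5/\varepsilon)\rceil=O(B)$ and $L=\lceil6\log(4N)\rceil$. Every feature vector has a coordinate equal to $1$, which provides biases in Eq.~(\ref{eq:shallow}). We maintain strings $y^{(t)}(v)\in\{0,1\}^d$, obtained from $f^{(t)}(v)$ by a linear map that does not depend on $v$. Initially $f^{(0)}(v)=(1,y^{(0)}(v))$, with an independent uniform string for each node label.

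For $1\le t\le N$, make the following choices independently for each $i\le d$. Sample $L$ coordinates from $\{1,\dots,d\}$, independently and uniformly. Let $x_i(v)$ be formed like $x^{(t)}(v)$ in Eq.~(\ref{eq:gnn}), but from these coordinates of $y^{(t-1)}$ instead of $f^{(t-1)}$. Put $z_i(v)=\langle w_i,x_i(v)\rangle$, where the entries of $w_i$ are independent and uniform in $\{0,\dots,4N-1\}$. Then $z_i(v)$ is linear in $x^{(t)}(v)$, and it is an integer between $0$ and
\[
Z=4N\big(L(N+1)+N\big)=O(n^2\log n).
\]
Choose a uniformly random function $g_i:\{0,\dots,Z\}\to\{0,1\}$ and put $y_i^{(t)}(v)=g_i(z_i(v))$.

The coordinates of $f^{(t)}(v)$ are $1$ and the numbers $\sigma(z_i(v)-j)$, for $i\le d$ and integers $-1\le j<Z$. The functions $z\mapsto\sigma(z-j)$ form a triangular basis of the real functions on $\{0,\dots,Z\}$, so $y^{(t)}(v)$ is indeed linear in $f^{(t)}(v)$. The layer has the form~(\ref{eq:shallow}) and width $1+d(Z+1)=O(Bn^2\log n)$. Since features are nonnegative, copying them after round $N$ also has this form.

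Let $A_t$ now be the event that, for all $t$-distinct $S,S'$, the sums of $y^{(t)}$ over $S$ and $S'$ differ in at least $d/8$ coordinates. By linearity, these events imply Eq.~(\ref{eq:sep}). Fix the choices up to round $t-1$ and assume $A_{t-1}$. If $c^{(t)}(u)\ne c^{(t)}(v)$, the same three cases as before show that $x_i(u)=x_i(v)$ has probability at most $(7/8)^L\le1/(4N)$. Hence $z_i(u)=z_i(v)$ has probability at most $1/(2N)$.

Given $t$-distinct $S,S'$, fix a color whose multiplicities in them differ. With probability at least $1/2$, no other color has the same value of $z_i$. In that case, whatever the other values of $g_i$ are, at most one choice of $g_i$ at this value makes the $i$-th coordinates of the two sums equal. So each coordinate differs with probability at least $1/4$, independently of the others. The same is true for $t=0$. By Hoeffding's inequality, fewer than $d/8$ coordinates differ with probability at most $\mathrm e^{-d/32}$. The total failure probability is at most $2N^4(N+1)\mathrm e^{-d/32}\le\varepsilon$. \qed

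\subsection{Proof of Theorem~\ref{thm:main}(b)}

From now on, $n$ is sufficiently large and all edges are undirected. Vertices and edges carry fixed default labels unless stated otherwise. In the plain variant we use only one edge label, so that $k=1$.

The \emph{pattern} of a ReLU network at an input is the set of units whose argument is positive. A network of size $s$ has at most $2^s$ patterns. By induction over the units, the inputs with a given pattern form a convex set on which the network is affine. Affine regions also underlie the lower bounds of \citet{Aamand2022} and \citet{Amir2023}, and our first step is an argument of the same kind.

\subsubsection{The logarithmic term}

Let $L=\lfloor\sqrt n/3\rfloor$. For each $d=2,\dots,L$, take two rooted trees of depth two whose roots have two children. The children have degrees $d,d$ in the first tree and $d-1,d+1$ in the second. The resulting forest has at most $2(L+1)^2\le n/2$ vertices, hence at most $n$ directed edges, and so it belongs to $\cG$. Since $\delta<1$, some outcome of a $\delta$-simulator simulates WL on it. Let $s_1$ be the size of the first layer of that outcome.

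The input $x^{(1)}(v)$ is an affine function of the degree of $v$. Suppose that the degrees $d-1,d,d+1$ give the same pattern. Then the two roots for $d$ have equal inputs $x^{(2)}$ but different colors $c^{(2)}$, which is impossible. By convexity, each pattern therefore occurs for at most two of the degrees $1,\dots,L+1$. Thus $2^{s_1+1}\ge L+1$, and
\begin{equation}\label{eq:logn}
s_1\ge\tfrac12\log n-3.
\end{equation}

\subsubsection{A gadget with many colors}

Put $h=\lfloor\sqrt n/20\rfloor$ and $\mu=\lfloor m/(2\cdot10^6)\rfloor$, and fix an integer $0\le\ell\le n/100$. A \emph{gadget} has the following parts.
\begin{itemize}
\item There are vertices $a_1,\dots,a_{2h}$, and $a_i$ has $i$ pendant leaves.
\item There are $h^2$ \emph{cells} $b_{ij}$, for $1\le i\le h<j\le2h$. The cell $b_{ij}$ is adjacent to $a_i$ and $a_j$.
\item There is a path $u_0,\dots,u_\ell$, and $u_0$ is adjacent to all cells. We call $u_\ell$ the \emph{port}.
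\item The only variable part is the \emph{payload}. It consists of a node label for each cell and a set of $\mu$ labeled edges between distinct cells.
\end{itemize}
Let $\cP$ be the set of payloads. There are at least $n^2/10^6$ pairs of cells, and $\binom P\mu\ge(P/\mu)^\mu$ for $P\ge\mu$. Hence
\begin{equation}\label{eq:payloads}
|\cP|\ge q^{h^2}\Big(\frac{2kn^2}{m}\Big)^{\mu}\ge2^{c_1\Lambda}
\end{equation}
for an absolute constant $c_1>0$.

The \emph{pair graph} $P(X,Y)$ consists of two gadgets with payloads $X$ and $Y$, and a new vertex, the \emph{junction}, adjacent to both ports. The \emph{test graph} $\Gamma(X,X',Y,Y')$ consists of disjoint copies of
\[
P(X,Y),\quad P(X',Y'),\quad P(X,Y'),\quad P(X',Y)
\]
and two new vertices $o,o'$, the \emph{apexes}. The apex $o$ is adjacent to the first two junctions, and $o'$ to the last two.

A gadget has at most $7h^2+\ell$ vertices and $6h^2+\ell+\mu$ undirected edges. A test graph therefore has at most $56h^2+8\ell+6\le n$ vertices and at most $96h^2+16\ell+16\mu+24\le m$ directed edges, so it belongs to $\cG$.

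The distance from a vertex to the set of cells of a gadget does not depend on the payloads. If this distance exceeds $t$, then the color of the vertex in round $t$ does not depend on the payload of that gadget, by induction on $t$. Neither does its feature. We refer to this as \emph{locality}.

\begin{lemma}\label{lem:decode}
Across all pair graphs and test graphs, $c^{(3)}(v)$ determines whether $v$ is a cell, and the color $c^{(\ell+5)}$ of a port determines the payload of its gadget.
\end{lemma}

\begin{proof}
The color $c^{(1)}(v)$ determines the degree of $v$. So $c^{(2)}(v)$ determines the number $\lambda(v)$ of neighbors of degree one, which is $i$ for $a_i$ and $0$ for all other vertices. Next, $c^{(3)}(v)$ determines the set of nonzero values of $\lambda$ on $\cN(v)$. This set is $\{i,j\}$ for $b_{ij}$, and it has at most one element if $v$ is not a cell. Consequently, $c^{(4)}(b_{ij})$ determines $(i,j)$, the label of $b_{ij}$, and the indices of the adjacent cells together with the labels of the joining edges.

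The color $c^{(\ell+5)}$ of a port determines the set of colors $c^{(4)}$ at the ends of walks of length $\ell+1$ from it. These walks reach all cells of its own gadget and no other cells.
\end{proof}

Partial information about a payload can leave a gadget early and then affect the other gadgets. The next lemma passes to a large set of payloads for which this does not happen.

\begin{lemma}\label{lem:select}
There are a round $r\in\{\ell+1,\dots,\ell+5\}$, a set $\cQ\subseteq\cP$ with $|\cQ|\ge|\cP|^{1/5}$, colors $\alpha,\gamma$, and an injective map $\rho$ on $\cQ$ with the following property. In round $r$, in every test graph with payloads from $\cQ$, the apexes have color $\alpha$, the junctions have color $\gamma$, and the port of a gadget with payload $X$ has color $\rho(X)$.
\end{lemma}

\begin{proof}
Put $M=|\cP|^{1/5}$. Call $\cA\subseteq\cP$ \emph{$t$-blind} if in round $t$, over all test graphs with payloads from $\cA$, there is only one apex color, one junction color and one port color. The set $\cP$ is $\ell$-blind. Indeed, by locality these colors are the same as in a fixed graph $\Gamma(X,X,X,X)$, whose automorphisms act transitively on each of the three kinds of vertices.

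Suppose that $\cA$ is $t$-blind, and consider test graphs with payloads from $\cA$. All neighbors of apexes and junctions are of the three kinds. So in round $t+1$ there is still only one apex color and one junction color. The junction color in round $t$ determines those of earlier rounds, and a gadget has no outside neighbor other than its junction. By induction on the round, the colors inside a gadget up to round $t+1$ therefore depend only on its own payload. Let $\rho(X)$ be the color in round $t+1$ of a port with payload $X$.

If $\rho$ takes at least $M$ values on $\cA$, we stop, set $r=t+1$, and let $\cQ$ contain one payload for each value. Otherwise we continue with a largest fiber of $\rho$, which is $(t+1)$-blind and has at least $|\cA|/M$ elements.

We start from $\cP$ and $t=\ell$. If we reach $t=\ell+4$, the current set has at least $|\cP|/M^4=M$ elements. By Lemma~\ref{lem:decode}, $\rho$ is injective on it, so we stop there.
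\end{proof}

\subsubsection{Rectangles with a common pattern}

We use the standard count of four-cycles, which goes back to \citet{KST1954}. Given a map $\pi$ on $\cQ\times\cQ$, call $(X,X',Y,Y')$ \emph{flat} if $X\ne X'$, $Y\ne Y'$, and $\pi$ is constant on $\{X,X'\}\times\{Y,Y'\}$.

\begin{lemma}\label{lem:rect}
Let $\cQ$ be any nonempty finite set. If $\pi$ takes at most $K$ values, then a uniformly random quadruple in $\cQ^4$ is flat with probability at least $K^{-3}-2/|\cQ|$.
\end{lemma}

\begin{proof}
Let $g$ be the indicator of a fiber of $\pi$ of density $\theta$. Two applications of the Cauchy--Schwarz inequality give
\[
\mathbb E_{Y,Y'}\Big[\big(\mathbb E_X\,g(X,Y)g(X,Y')\big)^2\Big]\ge\Big(\mathbb E_X\big[(\mathbb E_Y\,g(X,Y))^2\big]\Big)^2\ge\theta^4.
\]
The left side is the probability that all four pairs lie in this fiber. The densities sum to $1$, so their fourth powers sum to at least $K^{-3}$. Finally, $X=X'$ or $Y=Y'$ has probability at most $2/|\cQ|$.
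\end{proof}

Take $r$ and $\cQ$ from Lemma~\ref{lem:select}. They do not depend on the network. Fix a GNN whose layer $r+1$ has size at most $s$. By Theorem~\ref{thm:atmost} and Lemma~\ref{lem:select}, in any test graph with payloads from $\cQ$, the input of this layer at the junction of $P(X,Y)$ has the form
\[
x(X,Y)=x_0+F(X)+F(Y).
\]
Here $F(X)$ is the contribution of a port of color $\rho(X)$ to the sums in Eq.~(\ref{eq:gnn}). The fixed vector $x_0$ accounts for the junction's own feature, its apex and its edge counts.

Let $\pi(X,Y)$ be the pattern of $\varphi=\varphi^{(r+1)}$ at $x(X,Y)$, and let $(X,X',Y,Y')$ be flat. We have $x(X,Y)+x(X',Y')=x(X,Y')+x(X',Y)$, and $\varphi$ agrees with one affine map at all four inputs. Therefore
\[
\varphi(x(X,Y))+\varphi(x(X',Y'))=\varphi(x(X,Y'))+\varphi(x(X',Y)).
\]
So the two apexes of $\Gamma(X,X',Y,Y')$ receive the same sums in layer $r+2$. They also have the same color in round $r+1$, and hence the same feature $f^{(r+1)}$. It follows that $f^{(r+2)}(o)=f^{(r+2)}(o')$.

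On the other hand, the color of the junction of $P(X,Y)$ in round $r+1$ determines $\ms{\alpha,\rho(X),\rho(Y)}$, and hence $\ms{X,Y}$. This multiset differs from both $\ms{X,Y'}$ and $\ms{X',Y}$. Thus $c^{(r+2)}(o)\ne c^{(r+2)}(o')$, and the GNN does not simulate WL on this test graph.

By Lemma~\ref{lem:rect}, every such GNN fails on the test graph of a uniform quadruple with probability at least $2^{-3s}-2/|\cQ|$. Now take a $\delta$-simulator whose layer $r+1$ always has size at most $s$. Averaging over its outcomes gives $\delta\ge2^{-3s}-2/|\cQ|$. By Eq.~(\ref{eq:payloads}),
\begin{equation}\label{eq:main}
s\ge\tfrac13\Big(\min\big\{\log(1/\delta),\ \tfrac15c_1\Lambda\big\}-2\Big).
\end{equation}
Since $B\le\log n+\min\{\log(1/\delta),\Lambda\}$ and $n$ is large, Eqs.~(\ref{eq:logn}) and~(\ref{eq:main}) show that the size is at least $cB$. \qed

\medskip
The three remarks after Theorem~\ref{thm:main} follow as well. With $\ell=0$, the proof concerns only the layers $1$ and $r+1\le6$. With $\ell=0,5,10,\dots$, it finds $\Omega(n)$ different layers that satisfy Eq.~(\ref{eq:main}). For $\delta=0$ the total size is therefore $\Omega(n\Lambda)$, which the $2n$ nontrivial layers of our construction match. Finally, suppose that the features in each round always take at most $2^b$ values on $\cG$. The forest forces $2^b\ge L+1$. In a random test graph, the ports for $X$ and $X'$ have different colors but equal features in round $r$ with probability at least $2^{-b}-1/|\cQ|$, so this quantity is at most $\delta$. Together these give $b=\Omega(B)$.

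\subsection{Proof of Theorem~\ref{thm:graph}(b)}

We place the two payloads far apart, as in the communication bound of \citet{Cui2026}. Only a few vertices then see both payloads, and we record their patterns rather than their messages.

Put $\ell=R-6\ge3$ and $T=R+D\le2\ell+3$. For $X,X',Y,Y'\in\cP$ with $X\ne X'$ and $Y\ne Y'$, consider the disjoint unions
\[
G=P(X,Y)\sqcup P(X',Y'),\qquad H=P(X,Y')\sqcup P(X',Y).
\]
Both belong to $\cG$. The junctions are the only vertices with no cell within distance $\ell+1$. By Lemma~\ref{lem:decode}, the color $c^{(R)}$ of a vertex therefore determines whether it is a junction. For a junction, it also determines the multiset of its two payloads. So the color of the junction of $P(X,Y)$ does not occur in $H$, and WL distinguishes $G$ and $H$ within $R$ rounds.

Regard all pair graphs as having the same vertex set. Let $v_{-\ell-1},\dots,v_{\ell+1}$ be the path between the two copies of $u_0$, so that $v_0$ is the junction. The distances from $v_i$ to the two sets of cells are $\ell+2+i$ and $\ell+2-i$. A vertex off this path is at distance at least $2\ell+4>T$ from the cells of the opposite gadget. Call $(v_i,t)$ \emph{mixed} if $\ell+2+|i|\le t\le T$. There are $(T-\ell-1)^2=(D+5)^2$ mixed pairs. By locality, for every other pair $(v,t)$ with $t\le T$, the feature $f^{(t)}(v)$ depends on at most one of the two payloads.

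Fix a GNN of size at most $s$. Let $\pi(X,Y)$ list the patterns of $\varphi^{(t)}$ at $x^{(t)}(v)$ in $P(X,Y)$, over all mixed pairs $(v,t)$. This map takes at most $2^{(D+5)^2s}$ values. Let $(X,X',Y,Y')$ be flat. For a quantity $g$ computed in a pair graph, write
\[
\Delta g=g(X,Y)+g(X',Y')-g(X,Y')-g(X',Y).
\]
We show by induction on $t\le T$ that $\Delta f^{(t)}(v)=0$ for all $v$. If $(v,t)$ is not mixed, this holds because the feature depends on at most one payload. This covers $t=0$. If $(v,t)$ is mixed, then $v$ is not a cell, so its neighborhoods and edge counts are the same in all four graphs. The induction hypothesis gives $\Delta x^{(t)}(v)=0$. The four patterns agree, so $\Delta f^{(t)}(v)=0$.

Summing over $v$ gives $f_G^{(T)}=f_H^{(T)}$ for every flat quadruple. We apply Lemma~\ref{lem:rect} with $\cQ=\cP$ and average over the random GNN, which yields
\[
\delta\ge2^{-3(D+5)^2s}-\frac{2}{|\cP|}.
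\]
By Eq.~(\ref{eq:payloads}), $(D+5)^2s\ge\frac13\big(\min\{\log(1/\delta),c_1\Lambda\}-2\big)$, as required. \qed

\end{document}
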